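# The Price of Connected Regions in Minimum Cut Clustering: Tight Bounds for Image Segmentation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu and Leahy partition a capacitated graph into $K$ clusters so that the largest maximum flow between two clusters takes its least possible value $\tau_K$. Their clusters are meant to be image regions, but need not be connected. We determine how many connected regions can be guaranteed without exceeding $\tau_K$. For connected graphs with positive capacities, with flow measured between regions as vertex sets, the answer is $\Theta(K\log\log K/\log K)$. The worst case already occurs in planar graphs and in voxel grids with two slices. If flows below $\alpha\tau_K$ are allowed, where $\alpha>1$, then more than $K-(K-1)/\alpha$ regions can be found in polynomial time. This bound is attained whenever $2\alpha$ is an integer. If flow is measured only between single vertices, the answer at threshold $\tau_K$ is $\Theta(K)$.**

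***Index Terms*—Clustering, connected partitions, flow and cut equivalent tree, image segmentation, lower bounds.**

## I. Introduction

A SEGMENTATION divides an image into connected regions. Wu and Leahy [1] approach this task by removing the $K-1$ weakest arcs from the Gomory–Hu tree [2] of an adjacency graph. They prove that the resulting partition minimizes the largest inter-cluster maximum flow, and they interpret it as an optimal segmentation into $K$ regions.

The optimality theorem is correct, but the interpretation can fail. Each minimum cut has two connected sides, yet a cluster bounded by three or more such cuts may fall into pieces. We ask how much of the theorem survives when connectivity is required, whatever method is used to form the regions.

The closest earlier work is that of Naves and Shepherd [3]. They exhibit a disconnected Gomory–Hu cluster in $K_{2,3}$, and characterize the graphs whose Gomory–Hu trees can always be realized as subtrees or minors. We measure the loss in general graphs. Atalig et al. [4] prove that requiring connectivity costs a factor $\Theta(\log n)$ for min-max multicuts of trees. Their objective is the boundary of a single part, and the pairs to be separated are prescribed. Connectivity constraints have also been studied for metric clustering [5]. We know of no earlier bounds on the number of connected regions attainable under the criterion of [1].

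Our main result is that an unbounded factor in the number of regions can be lost, and that the worst factor has order exactly $\log K/\log\log K$. This holds when the flow between two regions means the flow between their vertex sets. The flow between single vertices of different regions is also used in [1]. The two measures have the same optimum when connectivity is ignored, but we show that only a constant factor is lost under the second. We also bound the loss when the flow threshold is raised.

Two standard techniques are borrowed: the local ratio method of Bar-Yehuda and Even [6], and the moat growing method of Agrawal, Klein and Ravi [7] and Goemans and Williamson [8].

Section II formulates the problem. Section III constructs the worst case, and Section IV proves the matching guarantee. Section V treats the two relaxations.

## II. Formulation

### A. Review of Equivalent Trees

Throughout, $\mathcal G=(V,\mathcal A)$ is a finite connected undirected graph with positive arc capacities, and $2\le K\le|V|$. For disjoint vertex sets $X,Y$, let $c(X,Y)$ be the total capacity of the arcs between them, and let $\overline F(X,Y)$ be the maximum flow from $X$ to $Y$. Write $c(X)=c(X,V\setminus X)$. We identify a vertex set with the subgraph it induces. To *condense* a set is to replace it by one vertex, adding the capacities of parallel arcs.

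For a partition $\mathcal P$ of $V$, define
$$\Phi(\mathcal P)=\max_{X\ne Y\in\mathcal P}\overline F(X,Y),\qquad \Phi_0(\mathcal P)=\max_{X\ne Y\in\mathcal P}\ \max_{x\in X,\,y\in Y}\overline F(x,y).$$
Both are zero for the trivial partition, and $\Phi_0\le\Phi$.

By [2], there is an *equivalent tree* $\mathcal T^*$ on $V$. Deleting any of its arcs $xy$ gives the two sides of a minimum $x$–$y$ cut of $\mathcal G$, and the arc is labeled with the value of that cut. Let $\tau_K$ be the $(K-1)$th smallest label.

*Theorem 1 (Wu and Leahy [1]):* Over all partitions with at least $K$ parts, the minimum of $\Phi$ and the minimum of $\Phi_0$ both equal $\tau_K$.

Indeed, removing the $K-1$ weakest tree arcs gives $\Phi\le\tau_K$, and any partition with at least $K$ parts separates the ends of at least $K-1$ tree arcs.

### B. Segmentations and Admissible Partitions

A *segmentation* is a partition of $V$ into connected sets, called *regions*. A set $X$ is *light* if $c(X)\le1$. It *distinguishes* two sets if it contains one and misses the other.

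In the proofs of our guarantees we scale the capacities so that $\tau_K=1$. Root $\mathcal T^*$, and for each of its $K-1$ weakest arcs take the side that misses the root. Call the resulting family $\mathcal L$, and call its sets *members*. The family is laminar, meaning that any two members are nested or disjoint. Every member is light, and is connected because it is a side of a minimum cut. Every member also has a vertex that lies in no smaller member.

*Definition:* A partition of a connected set $U\subseteq V$ is *admissible* if its parts are connected and any two are distinguished by a light union of parts. Let $v(U)$ be the largest size of such a partition.

An admissible partition of $V$ is a segmentation with $\Phi\le1$. We use two elementary facts.

**(F1)** Admissibility is preserved when a part is divided into connected pieces, any two of which are distinguished by a light union of pieces.

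**(F2)** If $m$ members are unions of parts of a partition, then there are at least $m$ parts inside those members. To see this, choose in each member a vertex that lies in no smaller member. These vertices lie in different parts.

### C. A Clustering Example

Take a $3\times(K-1)$ image with the four-neighbor system and $K\ge4$. Give the vertical arcs capacity $1/2$. Give the horizontal arcs capacity $K$ in the outer rows and $\epsilon<1/4$ in the middle row.

Isolating the middle pixels shows that $\tau_K\le1+2\epsilon$. Any two pixels of the outer rows are joined by a flow of at least $(K-1)/2$. If $\Phi_0<(K-1)/2$, they therefore share a region. That region must contain a middle pixel, which leaves at most $K-1$ regions.

Insisting on $K$ regions can thus multiply the flow by almost $(K-1)/2$. In this example it suffices to give up one region. In general, almost all of them may have to be given up.

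## III. A Planar Graph With Few Regions

*Theorem 2:* Let $L\ge3$ and $K\ge L^{L+1}$ be integers, and put $\eta=(8L)^{-L}/4$. There is a planar graph in which every segmentation with $\Phi<(1+2\eta)\tau_K$ has at most $1+10K/L$ regions. There is also a rectangular six-neighbor voxel grid with two slices and suitable capacities that has this property.

*Proof:* Put $\delta_j=(8L)^{-j}/4$ and $m_j=L^{L-1-j}$ for $0\le j<L$.

A *ring of depth $j$* is a cycle with $L$ vertices called *hubs*, in which consecutive hubs $h,h'$ are joined by a *link*. The link consists of a path of $m_j$ *thick* arcs, each of capacity $1/2+\eta$, from $h$ to a vertex $x$, followed by an arc $xh'$ of capacity $1/2-\delta_j$. If $j<L-1$, then $x$ is also a hub of a new ring of depth $j+1$, the *child* of the link.

Starting from one ring of depth zero, we obtain a tree of rings. It has $L^j$ rings and $L^L$ thick arcs at each depth $j$. Take $t=\lceil K/L^{L+1}\rceil$ disjoint copies and add a vertex $o$. Join $o$ to every hub of depth $j$ with capacity $3\delta_j$. Join it to all other vertices with positive capacities of total at most $\eta$. The graph is planar, because it is outerplanar after $o$ is removed.

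*The unconstrained optimum.* For a thick arc $a$ of depth $j$, let $W_a$ consist of the vertices after $a$ on its thick path, together with all rings descending from its link. These rings have $L^k$ hubs of depth $j+k$. Hence
$$c(W_a)\le\left(\tfrac12+\eta\right)+\left(\tfrac12-\delta_j\right)+\eta+3\delta_j\sum_{k\ge1}8^{-k}=1+2\eta-\tfrac47\delta_j<1 .$$
The sets $W_a$ are laminar, and the vertex just after $a$ lies in no smaller one. They divide $V$ into $tL^{L+1}+1>K$ parts with $\Phi\le1$. Thus $\tau_K\le1$.

*The structure of a segmentation.* Suppose $\Phi<1+2\eta$. Two hubs of a ring of depth $j$ are joined by a flow of
$$2\left(\tfrac12-\delta_j\right)+3\delta_j\ge1+2\eta,$$
sent both ways around the ring and through $o$. So the hubs of each ring share a region. Call the ring *grounded* if this is the region $R_0$ containing $o$. Call a link *broken* if its vertices, including its ends, do not all lie in one region.

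Suppose the child of a link from $h$ to $h'$ is grounded, so that $x\in R_0$. The flow from $\{h,h'\}$ to $\{x,o\}$ is at least $1+\eta+5\delta_j\ge1+2\eta$. The parent ring is therefore grounded too. Each inner vertex of the thick path sends $1+2\eta$ to $\{h,x\}\subseteq R_0$, so the link is not broken.

It follows that no broken link of a grounded ring descends from another such link. A link of depth $j$ has exactly $m_j$ links of depth $L-1$ at or below it. In one copy, the broken links of grounded rings therefore have at most $L^L$ thick arcs in total.

Now consider a ring that is not grounded. The region containing its hubs avoids $o$, and a simple path between two hubs that avoids $o$ stays in the ring. Two broken links would disconnect the hubs within their region, so at most one link is broken. In one copy, such links have at most $\sum_jL^jm_j=L^L$ thick arcs.

At least half the arcs of a link are thick. So at most $4L^L$ arcs of a copy join different regions, and the copy meets at most $4L^L+1$ regions. The total is at most $1+t(4L^L+1)\le1+10K/L$.

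*The voxel grid.* Draw $\mathcal G-o$ in a sufficiently large slice, with vertices as connected patches that touch exactly when the vertices are adjacent. The unused voxels and a full second slice form the patch $o$. Since $o$ is adjacent to every vertex, the patch adjacency graph is $\mathcal G$. Divide each capacity of $\mathcal G$ equally among the corresponding voxel arcs, and give arcs inside patches capacity 2. Again $\tau_K\le1$. No partition with $\Phi<2$ divides a patch, so the same bound holds. □

Taking $L$ as large as possible gives the following.

*Corollary 1:* For all large $K$ there are planar graphs in which every segmentation with $\Phi\le\tau_K$ has $O(K\log\log K/\log K)$ regions.

## IV. A Matching Guarantee

*Theorem 3:* There is an absolute constant $\gamma>0$ such that, for $K\ge16$, every connected graph with positive capacities and at least $K$ vertices has a segmentation with $\Phi\le\tau_K$ and at least $\gamma K\log\log K/\log K$ regions.

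Before proving the theorem, we show how to obtain regions from members that are disjoint, nested, or arranged in series.

### A. Disjoint Members

*Lemma 1:* Let $S\subseteq V$ be such that no arc joins two vertices outside $S$, and let $Z\subseteq V\setminus S$. Give each $z\in Z$ a set $N_z$ of three neighbors and a representative $r(z)\in N_z$, with no vertex representing more than two elements of $Z$. Let $S'\subseteq S$ be such that every $s\in S\setminus S'$ separates two vertices of $Z$ within its component of $\mathcal G-S'$. Then
$$\sum_{z\in Z}|N_z\cap S'|\ge\tfrac27|Z|.$$

*Proof:* We prove the inequality for the vertices of $Z$ in each component $R$ of $\mathcal G-S'$. If $R$ misses $S$, it is a single vertex and the claim is clear.

Otherwise, delete from $R$ the vertices outside $S\cup Z$ that have only one neighbor in $R$. Every vertex of $S\cap R$ remains a cut vertex. Consider the tree of blocks and cut vertices of $R$, and let $p$ be its number of leaves. In a leaf block, all vertices but the cut vertex lie outside $S$ and are pairwise nonadjacent. The block is therefore a single arc. Its outer end is a vertex $z\in Z$ with $|N_z\cap S'|\ge2$.

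Call $z\in Z\cap R$ *full* if $N_z\subseteq R$. We assign each full $z$ to a tree node of degree at least three, together with a tree arc at that node.

- If the three arcs from $z$ to $N_z$ lie in different blocks, use the node $z$ and any tree arc at it.
- Otherwise, a block contains $z$ and at least two vertices of $N_z$. It has at least three cut vertices, since either it contains all of $N_z$ or $z$ is a cut vertex. Use this block and its tree arc to $r(z)$ if it contains $r(z)$, and its tree arc to $z$ if not.

Each pair of a node and an arc is used at most twice. The degrees of the nodes of degree at least three sum to at most $3p$. So the number $f$ of full vertices is at most $6p$. The required sum over $Z\cap R$ is at least
$$2p+(|Z\cap R|-f-p)\ge\tfrac27|Z\cap R|.\qquad\square$$

*Lemma 2:* Let $S$ be a set of light vertices with nonnegative weights $\mu$. Call $S'\subseteq S$ *good* if its single vertices and the components of $\mathcal G-S'$ form an admissible partition. Some good set has $\mu(S')\ge\mu(S)/11$.

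*Proof:* We use induction on $|V|+|S|$. Vertices of weight zero may be dropped from $S$, and two adjacent vertices outside $S$ may be condensed. Assume that neither step applies. Let $Z$ be the set of vertices that are not light. If $Z$ is empty, then $S$ is good.

Suppose some $z\in Z$ has at most two neighbors. Its neighbors are light, so there are exactly two, say $a$ and $b$. Then
$$c(\{a,z,b\})\le c(a)+c(b)-c(z)<1.$$
Condense this set into a vertex of $S$ with weight $\mu(a)+\mu(b)$, and apply induction. If the new vertex is selected, select $a$ and $b$ in its place. The result is good by (F1).

Now suppose every $z\in Z$ has at least three neighbors. The capacity leaving a nonempty $X\subseteq Z$ exceeds $|X|$, and each neighbor receives at most one unit. By Hall's theorem we can choose distinct neighbors $r(z)$. Extend each to a triple $N_z$ of neighbors, and let $\mu_1(s)$ be the number of triples containing $s$.

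We apply the local ratio method [6]. Write $\mu=\theta\mu_1+\mu_2$, with $\theta$ as large as possible subject to $\mu_2\ge0$. Some vertex of $S$ has $\mu_2$-weight zero, so induction gives a good $S'$ with $\mu_2(S')\ge\mu_2(S)/11$. Enlarge $S'$ to a maximal good subset of $S$.

Let $s\in S\setminus S'$ lie in the component $R$ of $\mathcal G-S'$. Suppose at most one component of $R-s$ meets $Z$. Add to $S'$ the vertex $s$ and all vertices of $S$ in the components of $R-s$ that miss $Z$. This divides $R$ into light single vertices and at most one other piece. By (F1), it contradicts maximality.

So Lemma 1 applies, and $\mu_1(S')\ge2|Z|/7\ge\mu_1(S)/11$. Combining the bounds for $\mu_1$ and $\mu_2$ proves the lemma. □

For $U\subseteq V$, define
$$\nu(U)=\max\Big\{\sum_i v(U_i): U_i\text{ are disjoint members contained in }U\Big\}.$$
This function is monotone, and is superadditive on disjoint sets. For a member $U$ we have $\nu(U)\ge v(U)\ge1$.

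Condense the members $U_i$ attaining $\nu(V)$, and give them the weights $v(U_i)$. Apply Lemma 2, and then subdivide the selected members using (F1). This gives
$$\nu(V)\le11\,v(V).\tag{1}$$

### B. Nested Members and Members in Series

*Lemma 3:* If $W_1\subsetneq\dots\subsetneq W_m$ are members, the components of $W_1,\ W_2\setminus W_1,\dots,W_m\setminus W_{m-1}$ form an admissible partition of $W_m$. Each part $X$ has $c(X)\le2$. In particular, $v(W_m)\ge m$.

*Proof:* Parts from different differences are distinguished by a member. The capacities of the components of one difference sum to at most 2. So among any two of them, one is light. □

*Lemma 4:* Let $H$ be a connected set containing a member $U$ and vertices $z,z'$. Let $\mathcal F$ be a family of members contained in $U$, each of which avoids $z,z'$ and separates them in $H$. Then $|\mathcal F|\le4v(U)$.

*Proof:* Fix a path from $z$ to $z'$ in $H$. For disjoint $W,W'\in\mathcal F$, write $W<W'$ if the path meets $W$ first. Then $W$, being connected, lies in the component of $z$ in $H\setminus W'$. The last visit of the path to $W\cup W'$ must consequently be in $W'$. So $W'$ lies in the component of $z'$ in $H\setminus W$. It follows that the order is inherited by sets of $\mathcal F$ contained in $W$ and $W'$, and that for disjoint sets of $\mathcal F$,
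$$W<W'<W''\ \Longrightarrow\ W'\text{ separates }W\text{ from }W''\text{ in }H.\tag{2}$$

List the minimal sets of $\mathcal F$ in order. By (2), each set of $\mathcal F$ contains a consecutive run of this list. Put an independent random arrow, left or right, in each gap of the list and at both ends. Select a set if both arrows bounding its run point toward it. Some outcome selects at least $|\mathcal F|/4$ sets. Between any two disjoint selected sets there is a minimal set, because their runs cannot share a bounding gap.

Let $Y$ be $U$ or a selected set. Let $W_1<\dots<W_d$ be the maximal selected sets properly contained in $Y$, and put $Y^\circ=Y\setminus\bigcup_iW_i$. Partition $U$ into the components of all the sets $Y^\circ$. By (F2), there are at least $|\mathcal F|/4$ parts. Parts arising from different sets $Y$ are distinguished by a selected set.

It remains to distinguish two components $C,C'$ of the same $Y^\circ$. We claim that they lie in different components of $Y\setminus W_k$ for some $k$.

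Since $Y$ is connected, each of $C,C'$ is adjacent to some $W_k$. If one of them is adjacent to only one $W_k$, the claim holds for that $k$. Otherwise, choose minimal sets $M_i$ with $W_i<M_i<W_{i+1}$. By (2) and the connectivity of $Y$, each $M_i$ meets $Y$, and so lies in $Y^\circ$. Again by (2), a component adjacent to two of the $W_k$ contains some $M_i$. We may thus assume $M_i\subseteq C$ and $M_j\subseteq C'$ with $i<j$. Then $W_{i+1}$ separates them, which proves the claim.

The components of $Y\setminus W_k$ are unions of parts, and their capacities sum to at most $c(Y)+c(W_k)\le2$. One of the two containing $C$ and $C'$ is therefore light. □

*Definition:* Let a member $W$ lie in a connected set $H$. A component $A$ of $H\setminus W$ is *anchored* if $c(A,V\setminus H)>1/2$. The member $W$ is *obstructed in $H$* if at least two components are anchored.

*Lemma 5:* Let $U_1,\dots,U_N$, with $N\ge1$, be disjoint members inside a connected set $H$, each with $\nu(U_k)\le s$. The number of members that lie in some $U_k$ and are obstructed in $H$ is at most
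$$16s\big(3N+(c(H)-2)^+\big),$$
where $x^+=\max(x,0)$.

*Proof:* Fix $z_0\in H$. Consider all anchored components that avoid $z_0$, for all members inside $H$. We first show that they form a laminar family.

Let two of them, $A$ and $A'$, arise from $W$ and $W'$, and suppose they intersect. If $A$ avoids $W'$, then $A\subseteq A'$, and the case that $A'$ avoids $W$ is symmetric. Otherwise $W$ and $W'$ are disjoint, with $W'\subseteq A$ and $W\subseteq A'$. The set $H\setminus A$ is connected, contains $W$, and avoids $W'$. So it lies in $A'$, contradicting $z_0\notin A'$.

The minimal sets of this family are disjoint, so there are at most $2c(H)$ of them. Let $Z$ consist of $z_0$ and one vertex from each. Then $|Z|\le2c(H)+1$, and every anchored component meets $Z$.

Let $Z_k$ consist of $Z\cap U_k$ and one vertex of $Z$ from each component of $H\setminus U_k$ that meets $Z$. Every obstructed member inside $U_k$ separates two vertices of $Z_k$. Fix $z\in Z_k$. The members inside $U_k$ that contain $z$ form a chain, so there are at most $s$ of them by Lemma 3. Every other obstructed member inside $U_k$ separates $z$ from another vertex of $Z_k$. By Lemma 4, at most $4s|Z_k|$ members inside $U_k$ are obstructed in all.

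Finally, condense all the $U_k$ in $H$, and take a minimal subtree containing the images of $Z$. It has at most $|Z|$ leaves. Let $d_k$ be the degree of $U_k$ in this tree, or zero if $U_k$ is absent. At most $\max(1,d_k)$ components of $H\setminus U_k$ meet $Z$, and $\sum_k(d_k-2)^+\le|Z|$. Therefore
$$\sum_k|Z_k|\le2N+2|Z|\le12N+4(c(H)-2)^+.\qquad\square$$

### C. A Hierarchical Procedure

Fix an integer $B\ge2$. We divide $\mathcal L$ into *layers*, each with a *head*. The maximal members are the heads of the first generation. The layer of a head $U$ is
$$\mathcal L(U)=\{W\in\mathcal L:W\subseteq U,\ \nu(W)>\nu(U)/B\}.$$
The maximal members inside $U$ that are not in this layer are heads of the next generation.

By superadditivity, a layer has at most $B$ minimal members, and so is covered by $B$ chains. The heads of one generation are disjoint, and $\nu$ drops by a factor of at least $B$ from one generation to the next. Thus
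$$\sum_{U\text{ a head}}\nu(U)\le\nu(V)\big(1+\log_B\nu(V)\big).\tag{3}$$
The *rank* of a head $U$ is $\lfloor\log_2\nu(U)\rfloor$. A head properly inside another has smaller rank.

*Segmentation Procedure:*

Step 1) Start with the single region $V$, with all heads unopened. Let $i$ be the largest rank.

Step 2) Look for an unopened head $U$ of rank $i$ such that at least half of $\mathcal L(U)$ is unobstructed in the region $H$ containing $U$. If there is none, go to Step 4.

Step 3) Take a longest chain of unobstructed members of $\mathcal L(U)$, and let $W$ be its largest set. Replace $H$ by the components of $H\setminus W$ and the parts that Lemma 3 gives for this chain. Mark $U$ as opened and return to Step 2.

Step 4) If $i=0$, stop. Otherwise decrease $i$ by one and return to Step 2.

*Proof of Theorem 3:* We check three properties of Step 3.

First, every unopened head of rank at most $i$ remains inside one region, so Step 2 is well defined. Such a head is disjoint from $U$ or belongs to a later generation inside $U$. It is therefore inside or disjoint from each set of the chain. Being connected, it is not divided.

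Second, the partition remains admissible. By (F1) and Lemma 3, we need only distinguish two components of $H\setminus W$. One of them, say $A$, is not anchored. Then
$$c(A)+c(A\cup W)=2c(A,V\setminus H)+c(W)\le2,$$
so $A$ or $A\cup W$ is a light set that distinguishes them.

Third, the sum $\Psi=\sum_R(c(R)-2)^+$ over all regions increases by at most one. The parts inside $W$ contribute nothing. The other new parts have total capacity at most $c(H)+1$, and the function $(x-2)^+$ is superadditive for $x\ge0$.

Put $\kappa=v(V)$. The chain used for an opened head contains at least a $1/(2B)$ fraction of its layer, and its sets remain unions of regions. By (F2), the layers of the opened heads contain at most $2B\kappa$ members in total.

Let $n_i$ be the number of heads of rank at least $i$. When rank $i$ is finished, we have $\Psi\le n_i$. At that time, more than half the layer of each unopened head of rank $i$ is obstructed. Apply Lemma 5 with $s=2^{i+1}$ in every region that contains such a head. These layers contain at most
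$$2\cdot16\cdot2^{i+1}(3n_i+\Psi)\le256\cdot2^in_i$$
members. Moreover, $\sum_i2^in_i\le2\sum_{U\text{ a head}}\nu(U)$. Using (1) and (3), we obtain
$$K-1\le2B\kappa+5632\,\kappa\big(1+\log_B(11\kappa)\big).$$

If $\kappa\ge K$, there is nothing to prove. Otherwise take $B=1+\lceil\sqrt{\log K}\rceil$. The right side is then $O(\kappa\log K/\log\log K)$, as required. □

Theorem 3 is an existence result. The procedure uses the optimal values $v(U)$, and we make no claim about its running time.

## V. Relaxing the Flow Constraint

### A. A Larger Threshold

*Theorem 4:* For every $\alpha>1$, a segmentation with $\Phi<\alpha\tau_K$ and more than $K-(K-1)/\alpha$ regions can be found in polynomial time. If $2\alpha$ is an integer, this number of regions is best possible for infinitely many $K$, even with $\Phi_0$ in place of $\Phi$.

*Proof:* Scale so that $\tau_K=1$. Let $\ell(a)$ be the number of members whose boundary contains the arc $a$. Then $\sum_ac(a)\ell(a)\le K-1$.

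We grow a forest $E$ as in [7], [8]. Start with no arcs and with $y_X=0$ for every set $X$. A component $X$ of the forest is *active* if $c(X)\ge\alpha$. Increase $y_X$ at unit rate for all active components. Whenever an arc $a$ between two components satisfies
$$\sum_{X:\ a\text{ leaves }X}y_X=\ell(a),$$
add it to $E$. Stop when no component is active. The displayed sum never exceeds $\ell(a)$ for any arc, so
$$\alpha\sum_Xy_X\le\sum_Xy_Xc(X)\le K-1.$$

Next prune the forest. While exactly one arc of $E$ leaves some set $X$ that was once a component and has $c(X)<\alpha$, delete that arc.

Any two components of the pruned forest are distinguished by a set of capacity less than $\alpha$. If they lay in different trees before pruning, use one of those trees. Otherwise, take the first arc deleted from a path between them in the unpruned forest, and use the set $X$ that caused its deletion. The path crosses the boundary of $X$ exactly once, and no remaining arc crosses it.

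Condense the components present at any moment of the growth. The arcs of the pruned $E$ that join them form a forest in which no inactive component is a leaf. The active components thus have average degree less than two. Integrating over time gives
$$\sum_{a\in E}\ell(a)<2(K-1)/\alpha.$$
So fewer than $(K-1)/\alpha$ members have two or more arcs of $E$ on their boundary. Call all other members *retained*.

Delete every arc of $E$ that lies on the boundary of a retained member, and take the resulting components as regions. Two regions in the same tree of $E$ are distinguished by a retained member, since the path between them crosses its boundary exactly once. Hence $\Phi<\alpha$. Each retained member is a union of regions. Applying (F2), and counting also the region of the root of $\mathcal T^*$, gives more than $K-(K-1)/\alpha$ regions.

For optimality, let $r=2\alpha\ge3$. Take an $r$-regular, $r$-edge-connected graph on $n$ vertices; such graphs exist for all even $n>r$. Subdivide every arc once, and give all arcs capacity $1/2$. For $K=rn/2+1$ we have $\tau_K=1$, while the original vertices are pairwise joined by flows of value $\alpha$. If $\Phi_0<\alpha$, they share a region, which must contain at least $n-1$ subdividing vertices. So there are at most $K-n+1$ regions. This is the least integer exceeding $K-(K-1)/\alpha=K-n$. □

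For $K\ge3$, the choice $\alpha=K-1$ gives at least $K$ regions. The example of Section II-C therefore determines, within a factor of two, the worst increase in flow needed to keep $K$ regions.

### B. Flows Between Single Vertices

*Theorem 5:* There is always a segmentation with $\Phi_0\le\tau_K$ and at least $K/22$ regions. For infinitely many $K$, there are graphs in which every segmentation with $\Phi_0\le\tau_K$ has at most $(K-1)/3+2$ regions.

*Proof:* The second statement follows from the preceding example with $r=3$.

For the first, scale so that $\tau_K=1$. Removing all arcs of $\mathcal T^*$ with label at most one leaves at least $K$ *classes*. A partition has $\Phi_0\le1$ exactly when it divides no class.

At least half the classes are incident with at most two removed tree arcs, and so have capacity at most 2. Each of these is connected, since otherwise it would have a light component, which would divide the class. Condense each of them to a vertex, and let $S$ be the set of these vertices.

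Call two distinct vertices in the same remaining class a *required pair*. No light set distinguishes a required pair. Nor can deleting two vertices of $S$ separate it. Indeed, each vertex of $S$ lies in a light set that avoids the pair, so the paths through that vertex carry a flow of at most $1/2$ between the pair.

We claim that these two properties, together with $c(s)\le2$ on $S$, imply the following. For all nonnegative weights $\mu$ on $S$, some $S'\subseteq S$ with $\mu(S')\ge\mu(S)/11$ leaves every required pair connected in $\mathcal G-S'$.

We use induction as in Lemma 2. Drop vertices of weight zero from $S$. Condense adjacent vertices outside $S$, discarding any pair that collapses. Both steps preserve the hypotheses. When neither applies, let $Z$ be the set of vertices that occur in required pairs. If $Z$ is empty, take $S'=S$.

Otherwise, every $z\in Z$ has $c(z)>1$ and at least three neighbors. Each $X\subseteq Z$ has at least $|X|/2$ neighbors, so Hall's theorem gives representatives $r(z)$ with no vertex used more than twice. Define $N_z$, $\mu_1$ and $\mu_2$ as in Lemma 2. Apply induction to $\mu_2$, and enlarge the result to a maximal $S'\subseteq S$ that leaves all required pairs connected. Every vertex of $S\setminus S'$ then separates a required pair in $\mathcal G-S'$. Lemma 1 gives $\mu_1(S')\ge\mu_1(S)/11$, and the claim follows.

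Apply the claim with unit weights. The vertices of $S'$ and the components of $\mathcal G-S'$ give a segmentation that divides no class and has at least $K/22$ regions. □

## VI. Conclusion

We have determined how far the optimality theorem of Wu and Leahy extends from clusters to connected regions. With flow measured between regions as sets, the optimal value for $K$ clusters always supports $\Omega(K\log\log K/\log K)$ regions, and no method can guarantee a larger order, even on planar graphs. The loss becomes a constant factor if the threshold is raised by a fixed factor, or if flow is measured between single vertices.

Two questions remain open. The first concerns the threshold $(1+\epsilon)\tau_K$. For small fixed $\epsilon$ and large $K$, Theorems 2 and 4 place the guaranteed fraction of regions between $\epsilon/(1+\epsilon)$ and $O(\log\log(1/\epsilon)/\log(1/\epsilon))$, and we have not determined its order. The second is whether the unbounded loss of Theorem 2 can occur in a single rectangular slice with the four-neighbor system.

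## References

[1] Z. Wu and R. Leahy, "An optimal graph theoretic approach to data clustering: Theory and its application to image segmentation," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 15, pp. 1101–1113, 1993.

[2] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *J. SIAM*, vol. 9, pp. 551–570, 1961.

[3] G. Naves and F. B. Shepherd, "When do Gomory–Hu subtrees exist?" arXiv:1807.07331, 2018.

[4] S. Atalig, M. Chrobak, P. Kolman, C. Mathieu, and H. R. Tiwary, "Algorithms for connected multicuts of weighted trees," arXiv:2610.24886, 2026.

[5] J. Eube and H. Röglin, "New algorithms and hardness results for connected clustering," arXiv:2511.19085, 2025.

[6] R. Bar-Yehuda and S. Even, "A local-ratio theorem for approximating the weighted vertex cover problem," *Ann. Discrete Math.*, vol. 25, pp. 27–45, 1985.

[7] A. Agrawal, P. Klein, and R. Ravi, "When trees collide: An approximation algorithm for the generalized Steiner problem on networks," *SIAM J. Comput.*, vol. 24, pp. 440–456, 1995.

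[8] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, vol. 24, pp. 296–317, 1995.
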